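# Cutoff Growth in Parametric Timed Broadcast Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network running a parametric timed broadcast protocol has two unknowns: its size and its timing parameters. We study how one trades against the other. If a single parameter $\lambda$ is used as a lower bound on clocks, how many processes does it take to reach a given state as $\lambda$ grows? In the reconfigurable semantics, when comparisons with constants are non-strict, we show that this number is bounded, eventually infinite, or $\Theta(\lambda^{1/k})$ for an integer $k\ge1$. This holds for any number of clocks. Every $k$ occurs, and both the case and $k$ can be computed in exponential space. The restriction on guards cannot be dropped, since strict guards allow $\Theta(\log\lambda)$. In the clique semantics, the growth exponents are exactly the non-negative limit-computable reals, already with one clock and non-strict guards.

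**Keywords:** parameterized systems, timing parameters, cutoffs, asymptotic analysis

## 1 Introduction

Many protocols rely on a waiting time: a process acts only after $\lambda$ time units, on the assumption that some earlier activity has died out by then. A larger network may keep that activity going for longer, so a waiting time that is safe for ten processes can be unsafe for a thousand. A designer then needs to know how the waiting time must scale with the network.

Parametric timed broadcast protocols (PTBP), introduced by André, Delahaye, Fournier and Lime [ADFL19], contain both quantities. Arbitrarily many identical timed processes communicate by broadcast, and their guards may mention timing parameters. In the *clique* semantics a message reaches everyone. In the *reconfigurable* semantics it reaches an arbitrary set of processes.

The problems of [ADFL19] quantify over size and timing. For instance, $\exists$-EF-universality asks whether one network size can reach a target state under all parameter valuations. In cliques this is undecidable with one clock and one lower-bound parameter [ADFL19, Theorem 5 and Lemma 6].

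We study the function behind this problem. The *cutoff* $\kappa(\lambda)$ is the least number of processes that can reach the target when the parameter has value $\lambda$. Which growth rates can a cutoff have?

**Contributions.** We consider protocols with one parameter, used only as a lower bound.

In the reconfigurable semantics, we classify the growth rates completely when comparisons with constants are non-strict (Theorem 1). A cutoff that is finite and unbounded is always an integer root $\Theta(\lambda^{1/k})$, and $k$ is computable. If the target is an error state, the safe waiting times for $N$ processes therefore begin at $\Theta(N^k)$. As a consequence, $\exists$-EF-universality is decidable for two classes of protocols with both lower-bound and upper-bound parameters and any number of clocks (Corollary 1). With strict guards the classification fails, already for one clock (Theorem 2).

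In the clique semantics, we determine the numbers $\theta$ for which some protocol has $\kappa(\lambda)=\lambda^{\theta+o(1)}$. They are the non-negative limits of computable sequences of rationals (Theorem 3). In particular, a fixed one-clock protocol can have an uncomputable exponent.

**Related work.** Untimed reconfigurable networks have cutoffs linear in the number of states [BBM19]. Liveness is decidable for them in polynomial time [CMS19], and it is also decidable for discrete-timed rendezvous networks without a controller [ARSZ23].

Processes with two clocks are set aside in [ADFL19] by appeal to [ADM04], which concerns a stronger form of synchronization. For reconfigurable broadcast without parameters, reachability was later shown decidable with any number of clocks [AJKS24]. Networks with timing parameters and location guards are studied in [AJL26], which asks whether some valuation reaches the target. To our knowledge, no earlier work determines the growth of the cutoff in a timing parameter.

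The closest quantitative results concern other models. A vector addition system with states that terminates in polynomial time does so in time $\Theta(N^k)$ for a computable integer $k$ [BCK+18, Zul20]. Max-plus automata give computable rational exponents [CDZ14]. Like [BCK+18, Zul20], we refine strongly connected components repeatedly. Their theorems do not apply here, because one broadcast or one clock tick moves unboundedly many processes.

We also use the rounding of time stamps from [HMP92], the copying of processes from [DSTZ12], and the tracking of their starting states from [CMS19]. Our clique construction takes its counter gadgets from [ADFL19]. Making errors consume a budget is an idea from lossy counter machines [May03, Sch10]. Obtaining an uncomputable growth rate from slowly computed approximations is also a known device, see e.g. [Kuz26].

**Outline.** Section 2 gives the definitions. Section 3 treats the reconfigurable semantics and Section 4 treats cliques. Section 5 summarizes the results and their limits.

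## 2 Definitions

### 2.1 Protocols

**Definition 1 ([ADFL19]).** A PTBP consists of finite sets of states $Q$, clocks $X$, messages and parameters, an initial state $q_0$, and finitely many edges $(q,g,a,U,q')$, where:

- the guard $g$ is a conjunction of constraints $x\bowtie c$, with $x\in X$, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $c$ a parameter or a non-negative rational constant;
- the action $a$ is internal ($\epsilon$), a broadcast $!!m$, or a reception $??m$;
- $U\subseteq X$ is the set of clocks to reset.

We omit trivial guards and empty resets. Constants are written in binary, and parameters take non-negative rational values. Every protocol comes with a target state $q_f$.

In an *L/U-PTBP*, each parameter is used only as a lower bound or only as an upper bound, as in [HRSV02]. A *$\lambda$-protocol* has a single parameter $\lambda$, which may occur only in constraints $x\ge\lambda$ and $x>\lambda$. It is *non-strict* if all its comparisons with constants use $\le$, $=$ or $\ge$.

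### 2.2 Networks and cutoffs

Fix a parameter valuation. A network of size $N$ starts with $N$ processes in $q_0$, each with its own clocks set to $0$. In each transition, an arbitrary delay elapses, and then one process takes an enabled internal or broadcast edge.

When $m$ is broadcast, consider the other processes that have an enabled $??m$ edge. In the *clique* semantics, all of them take such an edge. In the *reconfigurable* semantics, an arbitrary subset of them does. The remaining processes do not move.

**Definition 2.** The *cutoff* $\kappa$ maps each valuation to the least $N$ for which some execution with $N$ processes brings a process to $q_f$, or to $\infty$ if there is no such $N$.

In the reconfigurable semantics, adding processes or weakening guards preserves reachability. The cutoff of a $\lambda$-protocol is then non-decreasing, and $\exists$-EF-universality says that it is bounded.

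*Example 1 (a supply chain).* Fix $k\ge1$ and take the following edges.

- **Suppliers.** $(q_0,\epsilon,r_i)$ and $(r_i,!!m_i,u_i)$ for $1\le i\le k$, and $(u_i,??m_{i+1},r_i)$ for $i<k$.
- **Client.** $(q_0,\epsilon,c)$, $(c,x\le1,??m_1,\{x\},c)$ and $(c,x\le1,!!go,c)$.
- **Observer.** $(q_0,x\ge\lambda,??go,q_f)$.

The client needs a delivery $m_1$ in every time unit. A supplier of level $i$ delivers once and must then be restocked by level $i+1$.

With $N$ processes, $m_k$ is sent at most $N$ times. If $m_{i+1}$ is sent $h$ times, then $m_i$ is sent at most $N(h+1)$ times. So $go$ cannot be sent after time $kN^k+1$.

Conversely, take $n$ suppliers per level, and restock a level only when it is exhausted. This gives at least $n^k$ deliveries. Hence $\kappa(\lambda)=\Theta(\lambda^{1/k})$ in the reconfigurable semantics.

## 3 Reconfigurable semantics

For non-strict $\lambda$-protocols, Example 1 already shows every growth rate of a finite unbounded cutoff.

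**Theorem 1.** *For a non-strict $\lambda$-protocol with any number of clocks, in the reconfigurable semantics, exactly one of the following holds:*

1. *$\kappa(\lambda)=\infty$ for all large $\lambda$;*
2. *$\kappa(\lambda)=\Theta(\lambda^{1/k})$ for an integer $k\ge1$;*
3. *$\kappa$ is bounded.*

*The case and the integer $k$ are computable in exponential space. Already with one clock, every $k$ occurs and distinguishing case 1 from case 3 is EXPSPACE-hard.*

We first make the processes finite-state. We then give each set of local states a rank, which measures how long a network can keep returning to that set.

### 3.1 Ticks and bells

By rescaling time, we assume that all constants are integers and at most $C$. This changes $\lambda$ by a constant factor.

We replace the parameter by a global signal, the *bell*. A *local state* is an element $(q,v,h)$ of
$$S=Q\times\{0,\dots,C+1\}^X\times\{0,1,2\}^X .$$
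Here $v(x)$ is the value of $x$, capped at $C+1$. The number $h(x)$ counts the bells since $x$ was last reset, capped at $2$. The initial local state is $s_0=(q_0,\vec0,\vec0)$. A network over $S$ has three kinds of steps.

- **Move.** An internal action or a reconfigurable broadcast, without delay. Comparisons with constants are evaluated on $v$. A comparison of $x$ with $\lambda$ holds when $h(x)=2$. Resetting $x$ sets $v(x)=h(x)=0$.
- **Tick.** Every process increments all its $v(x)$, up to the cap.
- **Bell.** Every process increments all its $h(x)$, up to the cap.

A *run* $\rho$ is a finite sequence of steps from any configuration. Its *size* $|\rho|$ is its number of processes, and its *duration* is its number of ticks. It is *$\lambda$-spaced* if any two consecutive bells are separated by at least $\lambda$ ticks.

Let $\beta(\lambda)$ be the least size of a $\lambda$-spaced run that starts with all processes in $s_0$ and reaches $q_f$, or $\infty$ if there is none.

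**Lemma 1.** *For every integer $\lambda\ge1$, we have $\kappa(\lambda-1)\le\beta(\lambda)\le\kappa(2\lambda)$.*

*Proof.* Read each tick of a $\lambda$-spaced run as a delay of $1$. A clock with $h(x)=2$ has true value at least $\lambda>\lambda-1$. So the run is an execution for the valuation $\lambda-1$.

Conversely, take an execution for the valuation $2\lambda$ and replace each time stamp $t$ by $\lfloor t\rfloor$, keeping the order of the actions and their receivers. Clock values are differences of time stamps, and rounding preserves $t-s\le c$ and $t-s\ge c$ for integers $c$. So all comparisons with constants still hold. Each clock that passed a parametric test still has value at least $2\lambda$.

Insert a bell directly after ticks number $\lambda,2\lambda,3\lambda,\dots$. Each such clock has then seen two bells since its last reset. ∎

Since $\kappa$ is non-decreasing, it suffices to prove the trichotomy for $\beta$.

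### 3.2 Loops and ranks

The *support* of a configuration is its set of occupied local states. The *relation* $R(\rho)$ of a run is the set of pairs $(s,s')$ such that some process starts $\rho$ in $s$ and ends it in $s'$. We compose relations from left to right.

Let $\rho_1,\dots,\rho_m$ be runs such that the final support of each is the initial support of the next. Their sizes may differ. A *thread* chooses one process in each $\rho_j$, so that each chosen process ends in the local state where the next one starts. Since the supports match, every process of every $\rho_j$ lies on a thread.

**Lemma 2.** *Suppose a set of threads covers every process of every $\rho_j$. Then there is a run with one process following each thread, whose ticks and bells are those of $\rho_1,\dots,\rho_m$ in order. In particular, there is such a run of size at most $\sum_j|\rho_j|$, and one with relation $R(\rho_1)\cdots R(\rho_m)$.*

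*Proof.* Several processes can follow the same process of $\rho_j$. They take its receptions together. When it takes an internal or broadcast edge, one of them does so as in $\rho_j$, and the others take that edge immediately afterwards, with no receivers. Every process of $\rho_j$ has a follower, so all required broadcasts take place.

For the last two claims, take one thread through each process, respectively all threads. ∎

A *loop on $Z$* is a run with no bell and at least one tick, whose initial and final supports are both $Z$. Loops on $Z$ of equal duration can be run side by side on disjoint sets of processes, sharing their ticks. The result is a loop whose relation is the union of their relations.

**Definition 3.** The *rank* of a support $Z$ is the supremum of the integers $k\ge0$ for which there are loops $\rho_1,\dots,\rho_k$ on $Z$ whose relations $M_i=R(\rho_i)$ are transitive and satisfy
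$$M_{i+1}\subseteq M_i\cap M_i^{-1}\qquad(1\le i<k).$$

Intuitively, a process displaced by $\rho_{i+1}$ can return by following a process of $\rho_i$. One execution of $\rho_i$ thus restocks any number of processes used in $\rho_{i+1}$.

The relations $M_i$ are non-empty and decreasing. If $M_{i+1}=M_i$, then $M_i$ is symmetric and can be repeated forever. So the rank is either at most $|Z|^2$ or infinite, and in the latter case some loop on $Z$ has a symmetric relation.

**Lemma 3.** *If $Z$ has rank at least $k\ge1$, then for every $n\ge1$ there is a loop on $Z$ of duration at least $n^k$ and size $O(n)$. If $Z$ has infinite rank, there are loops on $Z$ of bounded size and arbitrarily large duration.*

*Proof.* Fix $\rho_1,\dots,\rho_k$ as in Definition 3. By downward induction on $i$, we build a loop $\tau_i$ on $Z$ of duration at least $n^{k-i+1}$ such that
$$R(\tau_i)\subseteq M_i\qquad\text{and}\qquad|\tau_i|\le n\,(|\rho_i|+\dots+|\rho_k|).$$
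For $\tau_k$, apply Lemma 2 to $n$ copies of $\rho_k$ and use the transitivity of $M_k$.

For $i<k$, consider the sequence $\tau_{i+1},\rho_i$ repeated $n$ times. Let $u$ be a process of $\tau_{i+1}$, going from $z$ to $z'$. Since $M_{i+1}\subseteq M_i^{-1}$, some process $\bar u$ of $\rho_i$ goes from $z'$ to $z$. Thus $u,\bar u,u,\bar u,\dots$ is a thread.

These $|\tau_{i+1}|$ threads cover all $n$ copies of $\tau_{i+1}$. Another $n|\rho_i|$ threads cover the copies of $\rho_i$. Lemma 2 gives a loop $\tau_i$ of the required size and duration, and $R(\tau_i)\subseteq(M_{i+1}M_i)^n\subseteq M_i$. The loop $\tau_1$ proves the first claim.

If the rank is infinite, let $\rho$ be a loop with a symmetric relation. For each process $u$ of $\rho$, choose a process $\bar u$ of $\rho$ going the opposite way. The $2|\rho|$ threads $u,\bar u,u,\dots$ and $\bar u,u,\bar u,\dots$ cover any number of copies of $\rho$. ∎

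The next lemma shows that no other way of reusing processes does better.

**Lemma 4.** *Let $Z$ have finite rank $k$. In a run of size $N$ without bells, at most $(N|Z|)^k$ ticks lead to a configuration with support $Z$.*

*Proof.* Suppose there are more such ticks. Let $I_1$ be the sequence of instants just after them. The part of the run between two consecutive instants is a loop on $Z$. We show that the rank is at least $k+1$.

*Nested intervals.* We define intervals $I_1\supseteq\dots\supseteq I_{k+1}$ of this sequence. The *loops of $I_i$* are those between consecutive instants of $I_i$. Let $G_i$ be the directed multigraph on $Z$ with one edge for each loop of $I_i$ and each pair in the relation of that loop. The *length* of the edge is the duration of the loop.

Along $I_i$, each process traces a walk in $G_i$, so it changes strongly connected component at most $|Z|-1$ times. Cut $I_i$ at every loop during which some process changes component. This leaves at most $N(|Z|-1)+1\le N|Z|$ intervals. Let $I_{i+1}$ be one with the most instants. Then:

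$(*)$ $G_{i+1}$ is a subgraph of $G_i$, and each of its edges has both ends in one strongly connected component of $G_i$.

Moreover $|I_{k+1}|\ge|I_1|/(N|Z|)^k>1$. So every $I_i$ has at least one loop.

*Relations.* Let $M_i(d)$ be the set of pairs joined in $G_i$ by a walk of total length $d$. The lengths of the walks between two given vertices form an ultimately periodic set. Choose $d\ge2$ beyond all the thresholds of these sets, and divisible by all their periods and all edge lengths. Then $M_i(jd)=M_i(d)$ for all $i$ and all $j\ge1$. Put $M_i=M_i(d)$. We check Definition 3.

- *$M_i$ is the relation of a loop.* It is the union of the products $R(\sigma_1)\cdots R(\sigma_m)$ over all sequences of loops of $I_i$, repetitions allowed, of total duration $d$. There are finitely many such sequences, and at least one. By Lemma 2, each product is the relation of a loop of duration $d$. Run these loops side by side.
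- *$M_i$ is transitive,* because $M_iM_i\subseteq M_i(2d)=M_i$.
- *$M_{i+1}\subseteq M_i$,* by $(*)$.
- *$M_{i+1}\subseteq M_i^{-1}$.* Let $W$ be a walk of length $d$ from $z$ to $z'$ in $G_{i+1}$. By $(*)$, $G_i$ has a walk $W'$ from $z'$ to $z$, of some length $e\ge0$. The walk $W'(WW')^{d-1}$ also goes from $z'$ to $z$. Its length is $d(e+d-1)$, a positive multiple of $d$. Hence $(z',z)\in M_i$.

So $M_1,\dots,M_{k+1}$ witness a rank of at least $k+1$, a contradiction. ∎

### 3.3 Proof of Theorem 1

The *support graph* has the non-empty subsets of $S$ as vertices. It has an edge $Y\to Y'$, labelled move, tick or bell, when a step of that kind leads from some configuration with support $Y$ to one with support $Y'$. A *route* is a walk in this graph from $\{s_0\}$ to a support in which $q_f$ occurs.

For $j\in\mathbb N\cup\{\infty\}$, call a route *$j$-good* if, between any two consecutive bell edges, it visits a support of rank at least $j$. If there is no route, then $\beta$ is always infinite and case 1 holds. Otherwise, let $k$ be the largest $j$ for which a $j$-good route exists. This maximum exists because all ranks lie in $\{0,\dots,|S|^2,\infty\}$.

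*Upper bound.* Suppose $k\ge1$ and fix a $k$-good route. Choose a one-step run for each of its edges. Between consecutive bells, at a support of rank at least $k$, insert a loop of duration at least $\lambda$ given by Lemma 3. Lemma 2 joins these pieces into a $\lambda$-spaced run that reaches $q_f$. The number of pieces does not depend on $\lambda$. So $\beta(\lambda)=O(\lambda^{1/k})$ if $k$ is finite, and $\beta$ is bounded if $k=\infty$.

*Lower bound.* Suppose $k$ is finite, and take a $\lambda$-spaced run of size $N$ from $s_0$ that reaches $q_f$. Its supports form a route, which is not $(k+1)$-good. So there are two consecutive bells between which all supports have rank at most $k$. At least $\lambda$ ticks separate these bells, and Lemma 4 gives
$$\lambda\le2^{|S|}\,(N|S|)^k .$$
For $k=0$ this yields case 1. For $k\ge1$ it yields $\beta(\lambda)=\Omega(\lambda^{1/k})$, hence case 2. Every $k\ge1$ occurs by Example 1.

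*Algorithm.* We use space polynomial in $|S|$, and $|S|$ is at most exponential in the size of the protocol. Each edge of the support graph has a witness with at most $2|S|+1$ processes: keep the active process, if any, and one process for each element of the two supports. So edges can be tested in this space.

To test whether $M\subseteq Z\times Z$ is the relation of a loop on $Z$, let each process remember its starting state. This gives a system of the same kind over $Z\times S$. By Lemma 2, $M$ is the relation of a loop exactly when:

- its second projection is $Z$; and
- in the support graph of the new system, some walk with no bell and at least one tick leads from $\{(z,z):z\in Z\}$ to $M$.

We test whether $Z$ has rank at least $j$, for $j\le|S|^2+1$, by guessing $M_1,\dots,M_j$ one at a time. The value $j=|S|^2+1$ detects infinite rank. A $j$-good route is guessed edge by edge. Savitch's theorem removes the nondeterminism.

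*Hardness.* No parameter is needed. Take a deterministic Turing machine with an exponential space bound, and an input. Write its successive configurations as words of a common length $L\ge2$, each beginning with a separator, and concatenate them into $a_0a_1\cdots$. There is a local rule $f$ with $a_{t+L}=f(a_{t-1},a_t,a_{t+1})$ for all $t\ge1$.

For $t\le L$, a process in $q_0$ may broadcast $a_t$ when $x=t$ and then stop. One edge with an interval guard covers the blank part of the tape. For each triple of letters $(a,b,c)$, a process in $q_0$ may instead receive $a$ and reset $x$, receive $b$ at $x=1$, receive $c$ at $x=2$, and broadcast $f(a,b,c)$ at $x=L+1$. Receiving an accepting letter in $q_0$ leads to $q_f$. This protocol has polynomial size.

As in Lemma 1, integer time stamps suffice. By induction on $t$, only $a_t$ can be broadcast at time $t$, and with enough processes it can be. So case 3 holds if the machine accepts, and case 1 holds otherwise. ∎

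### 3.4 L/U-PTBP

**Corollary 1.** *The following hold in the reconfigurable semantics, for any number of clocks.*

*(a) For L/U-PTBP without strict inequalities, with parameters ranging over all non-negative rationals, $\exists$-EF-universality is EXPSPACE-complete. So is the question whether every valuation has a finite cutoff.*

*(b) Suppose an L/U-PTBP has one lower-bound parameter $\lambda^l$, one upper-bound parameter $\lambda^u>0$, and no constants. Strict inequalities are allowed. Then its cutoff depends only on $r=\lambda^l/\lambda^u$. As a function of $r$ it satisfies the trichotomy of Theorem 1, and the case and $k$ are computable.*

*Proof.* (a) Set all upper-bound parameters to $0$ and all lower-bound parameters to $\lambda$. This gives a non-strict $\lambda$-protocol, and every valuation is at least as permissive as one of this form. The first question asks whether case 3 holds. The second asks whether case 1 fails.

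(b) Rescale time so that $\lambda^u=1$ and $\lambda^l=r$. Let $\kappa'$ be the cutoff obtained by replacing each constraint $x<1$ with $x\le1$. Since $x\le\frac12$ implies $x<1$, a second rescaling gives $\kappa'(r)\le\kappa(r)\le\kappa'(2r)$. Apply Theorem 1 to $\kappa'$. ∎

Part (b) decides $\exists$-EF-universality for these protocols over the open bounded domain $\lambda^l\in[0,1]$, $\lambda^u\in(0,1]$. The protocols used in [ADFL19, Theorem 5] to prove undecidability in cliques belong to this class.

### 3.5 Strict guards

Strict guards let processes order themselves by the fractional parts of their clocks. The depth of a supply chain is then no longer limited by the protocol.

**Theorem 2.** *There is a one-clock $\lambda$-protocol with strict guards whose cutoff in the reconfigurable semantics is $\lceil\log_2\lambda\rceil+2$ for all $\lambda\ge1$.*

*Proof.* The protocol implements a binary countdown.

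- **Bits.** $(q_0,0<x<1,\epsilon,\{x\},b_1)$; $(b_i,x=1,\epsilon,\{x\},b_i)$ for $i=0,1$; $(b_1,x=1,!!dec,\{x\},b_0)$; $(b_0,x>0,??dec,b')$; and $(b',x<1,??beat,b_1)$.
- **Watchdog.** $(q_0,\epsilon,w')$, $(w',x=1,!!beat,\{x\},w)$ and $(w,??dec,w')$.
- **Observer.** $(q_0,x\ge\lambda,??beat,q_f)$.

A bit leaves $q_0$ at some time $\varphi\in(0,1)$, called its *phase*. It resets its clock and sends $dec$ only at times congruent to $\varphi$ modulo $1$. Beats occur only at positive integer times. A beat at time $j$ requires a $dec$ in each of the intervals $(1,2),\dots,(j-1,j)$.

Suppose a bit with last reset at time $j+\varphi$ goes from $b_0$ through $b'$ to $b_1$. The guard $x<1$ forces the beat it receives to occur at time $j+1$. By the guard $x>0$, the $dec$ it received was sent in $(j+\varphi,j+1)$. So that message came from a bit of strictly larger phase.

Number the $n$ bits of an execution $0,\dots,n-1$ by non-decreasing phase. For $j\ge1$, let $\Phi_j$ be the sum of $2^i$ over the bits $i$ that are in $b_1$ after the actions at time $j$.

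Suppose $dec$ is sent in $(j,j+1)$, and let $i$ be the highest bit that sends it there. Then bit $i$ counts in $\Phi_j$ but not in $\Phi_{j+1}$, and no higher bit returns to $b_1$. Hence
$$\Phi_{j+1}\le\Phi_j-2^i+(2^i-1)=\Phi_j-1 .$$
Since $\Phi_1\le2^n-1$, no beat occurs after time $2^n$. Reaching $q_f$ thus takes at least $\log_2\lambda$ bits, a watchdog and an observer.

Conversely, take $n$ bits with distinct phases. In each unit interval from $(1,2)$ on, let the lowest bit in $b_1$ send $dec$ to the watchdog and to all lower bits. Those bits then receive the next beat. This decreases $\Phi$ by exactly $1$, so a beat occurs at time $2^n$. ∎

## 4 Clique semantics

A $\lambda$-protocol has *exponent* $\theta\in\mathbb R$ if $\kappa(\lambda)$ is finite for all large integers $\lambda$ and $\log\kappa(\lambda)/\log\lambda\to\theta$ along the integers. A real is *limit-computable* if it is the limit of a computable sequence of rationals. An example that is not computable is $\sum_{i\in H}2^{-i}$, where $H$ is the halting set.

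**Theorem 3.** *In the clique semantics, the exponents of $\lambda$-protocols are exactly the non-negative limit-computable reals. Each of them is the exponent of a non-strict $\lambda$-protocol with one clock.*

A clique can simulate counters, but its zero tests may give wrong answers. We arrange the computation so that wrong answers never help.

### 4.1 Token programs

A *token program* is a finite nondeterministic control graph acting on finitely many piles of tokens. All tokens start in the pile $pool$. The instructions are:

- $\mathrm{move}(A,B)$, which moves one token from $A$ to $B$ and blocks if $A$ is empty;
- $\mathrm{flush}(A,B)$, which moves all tokens from $A$ to $B$;
- $\mathrm{wait}$, which leaves the piles unchanged;
- $\mathrm{stop}$, which ends the computation.

**Lemma 5.** *For each token program there is a non-strict one-clock $\lambda$-protocol with the following property. For $n\ge1$, a clique of $n+1$ processes can reach $q_f$ if and only if some computation with $n$ tokens stops after at least $\lambda-1$ waits.*

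*Proof.* Piles and control points become states. An instruction $\iota$ from control point $\ell$ to $\ell'$ is translated as follows, where $\ell_0$ is the initial control point.

- **Initialization.** $(q_0,!!start,\ell_0)$ and $(q_0,??start,pool)$.
- **Move.** $(\ell,!!\iota,\ell_\iota)$, $(\ell_\iota,??ok,\ell')$, $(A,??\iota,A_\iota)$, $(A_\iota,!!ok,B)$ and $(A_\iota,??ok,A)$.
- **Flush.** $(\ell,!!\iota,\ell')$ and $(A,??\iota,B)$.
- **Wait.** $(\ell,x\le1,\epsilon,\{x\},\ell')$.
- **Stop.** $(\ell,x\le1,!!end,sink)$, and $(A,x\ge\lambda,??end,q_f)$ for every pile $A$.

The first broadcast creates one controller and $n$ tokens. In a move, the first token to answer sends all other candidates back to $A$. So executions follow computations of the program.

Tokens never reset their clocks, and the controller resets its clock only when it waits. After $w$ waits, $end$ can be sent at time $w+1$ and no later. ∎

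A *pulse machine* is a deterministic finite program on piles. It can move single tokens, test piles for emptiness, and emit pulses.

**Lemma 6.** *Let $\gamma>1$ be limit-computable. There is a pulse machine that, started with $m$ tokens in its first pile and none elsewhere, halts after $g(m)=m^{\gamma+o(1)}$ pulses.*

*Proof.* Take a computable sequence of rationals $\gamma_j\ge1$ converging to $\gamma$. On input $1^n$, a Turing machine computes $L=\lfloor\log_2n\rfloor$ and runs an enumeration of the sequence for $L$ steps. Let $\gamma'$ be the last term obtained, or $1$ if there is none. The machine then emits $2^{\lceil\gamma'L\rceil}$ pulses.

The sequence is bounded, so this takes space $O(\log n)$. Since $\gamma'\to\gamma$ as $n\to\infty$, the number of pulses is $n^{\gamma+o(1)}$.

A deterministic logarithmic-space machine can be simulated step by step by a deterministic two-way automaton with a fixed number $e$ of heads [Har72]. On a unary input of length $n$, a head is represented by two piles holding $n$ tokens together. The pulse machine deals its tokens into $e$ piles of size $n=\lfloor m/e\rfloor$, sets the remainder aside, and runs this automaton. If $n<2$, it just halts. ∎

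### 4.2 Proof of Theorem 3

*Necessity.* For fixed $N$ and $\lambda$, the network is a timed automaton, since "no reception is enabled" is a Boolean combination of clock constraints. So reachability is decidable [AD94]. When $\kappa(\lambda)$ is finite, we compute it by trying $N=1,2,\dots$. An exponent is therefore limit-computable, and it is clearly non-negative.

*Construction.* The exponent $0$ is obtained with $q_f=q_0$. Let $\theta>0$ be limit-computable. Choose an integer $k$ with $\gamma=k\theta>1$, and take the machine of Lemma 6. Call its piles *work piles*, the first being $C_1$. We apply Lemma 5 to a token program with two stages.

The **growth stage** repeats the following round any number of times.

1. Run the pulse machine, with each pulse replaced by $\mathrm{move}(pool,paid)$. At a test of a pile $C$, choose nondeterministically: either execute $\mathrm{flush}(C,lost)$ and take the "empty" branch, or execute $\mathrm{move}(C,C)$ and take the other branch.
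2. Flush all work piles into $C_1$, flush $paid$ into $pool$, and execute $\mathrm{move}(pool,C_1)$.

The **waiting stage** moves tokens from $C_1$ to piles $A_1,\dots,A_k$ in any way, runs a procedure $\Pi_k$, and stops. Here $\Pi_0$ is a single wait. For $i\ge1$, the procedure $\Pi_i$ repeats "$\mathrm{move}(A_i,B_i)$, then $\Pi_{i-1}$" any number of times, and ends with $\mathrm{flush}(B_i,A_i)$. The largest possible number of waits is the product of the sizes of $A_1,\dots,A_k$.

*Lower bound on the cutoff.* Suppose there are $n$ tokens. The *level* is the number of tokens in work piles between rounds. It is initially $0$. Call a round *honest* if it sends no token to $lost$.

A completed honest round from level $m$ follows the pulse machine exactly. It therefore requires $g(m)\le n$, and it ends at level $m+1$. Any other completed round loses at least one work token and gains one, so it does not raise the level.

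Consequently the level never exceeds
$$\mu(n)=\min\{m:g(m)>n\}\le n^{1/\gamma+o(1)} .$$
A computation then has at most $\mu(n)^k$ waits. By Lemma 5, reaching $q_f$ with $n+1$ processes requires $\lambda\le\mu(n)^k+1\le n^{1/\theta+o(1)}$. Hence $\kappa(\lambda)\ge\lambda^{\theta-o(1)}$.

*Upper bound on the cutoff.* Let $m=k\lceil\lambda^{1/k}\rceil$ and $n=m+\max_{j<m}g(j)$. With $n$ tokens, $m$ honest rounds can be completed. Dividing the $m$ work tokens equally among the piles $A_i$ then allows at least $\lambda$ waits. Since $\gamma>1$, we obtain
$$\kappa(\lambda)\le n+1=m^{\gamma+o(1)}=\lambda^{\theta+o(1)} .\qquad∎$$

## 5 Conclusion

With one lower-bound parameter, the topology decides how processes can be traded for time. Table 1 collects the results.

| Semantics | Comparisons with constants | Growth of the cutoff |
|---|---|---|
| Reconfigurable | non-strict | bounded, $\Theta(\lambda^{1/k})$ or eventually infinite; case and $k$ computable (Th. 1) |
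| Reconfigurable | strict allowed | $\Theta(\log\lambda)$ also occurs (Th. 2); not classified here |
| Clique | non-strict or arbitrary | exponents are exactly the non-negative limit-computable reals (Th. 3) |

*Table 1. Cutoffs of $\lambda$-protocols. The classifications hold for any number of clocks, and all examples use one clock.*

Three cases of the reconfigurable semantics lie outside our classification: strict comparisons with constants, several lower-bound parameters growing at different rates, and an upper-bound parameter tending to $0$ in a protocol that also has positive constants. We do not know which growth rates are possible in these cases.
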